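# The price of cycle-free affine routing in robust network design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Affine routing is a tractable compromise between static and dynamic routing in robust network design. Its linear program allows a commodity to travel around directed cycles. We ask what is lost when this is forbidden. On directed networks with $|K|$ commodities, the cheapest cycle-free affine design can cost $(\frac14-o(1))\sqrt{|K|}$ times as much as the cheapest affine design, and it is $\mathcal{NP}$-hard to approximate within that factor. This happens already when the demand polytope is a simplex. Both bounds are tight up to a constant, because static routing is always within a factor $\sqrt{|K|}$. We then prove a dichotomy for instances in which every demand is a positive multiple of a coordinate of a fixed rational polytope. Depending on a dimension condition, either cycle-free affine routing never improves on static routing, or it is $\mathcal{NP}$-hard to approximate within some constant. On bidirected networks with arbitrary polytopes the worst-case loss is $\Theta(\log|V|)$. For the $\Gamma$-model on directed networks with relative deviations at most $\rho\le1$, the worst-case loss and the approximation threshold are both $1+\Theta(\rho)$.

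**Keywords:** Robust optimization; Network design; Affine routing; Cycle-free routing; Hardness of approximation; Demand polytope.

## 1 Introduction

In robust network design, capacities are bought before the traffic is known, and they must carry every demand vector of a given polytope $\mathcal D$. Their cost depends on how freely the flows may react to the demands. *Static routing* [7] fixes the paths of each commodity and the proportions in which they are used. It leads to a linear program. *Dynamic routing* allows any reaction, but it is intractable [11] and admits no constant-factor approximation unless $\mathcal P=\mathcal{NP}$ [1]. The worst-case ratio between the two costs is $\Theta(\log|V|)$ on undirected networks, see Goyal et al. [15]. It is $\Theta(\sqrt{|K|})$ on directed networks, see Azar et al. [6] and Al-Najjar et al. [2].

*Affine routing* applies the affine recourse of Ben-Tal et al. [8] to the flow variables, see Ouorou and Vial [17]. Poss and Raack [18] study it for general polytopes. They give a compact formulation, and their experiments show costs close to those of dynamic routing. Al-Najjar et al. [3] compare several affine formulations and find that relaxing flow conservation can lower the cost further.

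To compare affine with static routing, Poss and Raack call a routing *cycle-free* if no commodity ever sends flow around a directed cycle. They regard this as a harmless normalization [18, Section 3.3]. It is harmless for static routing, where cycles can be cancelled in the template. It is also harmless for dynamic routing, where they can be cancelled scenario by scenario. Cancelling the cycles of an affine routing keeps the capacities valid as well, but the resulting flows need not be affine. An operator who wants to forward traffic according to the affine rule itself therefore faces a different problem. *How much does a cycle-free affine routing cost, and can the cheapest one be computed?*

We are not aware of earlier work on this question. The closest results concern other acyclicity constraints. Chiesa et al. [12] require all traffic to one destination to share an acyclic forwarding graph with fixed splitting ratios. They prove $\mathcal{NP}$-hardness and a congestion gap of $\Omega(|V|)$. These results come from conflicts between different sources, which do not arise here, since each commodity has its own routing. Bessy et al. [10] study how many node pairs a single acyclic subgraph can connect.

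This paper shows that forbidding cycles can remove both the savings and the tractability of affine routing. Section 2 defines the model and bounds the possible loss. Section 3.1 introduces the gadget behind most of our proofs. Section 3.2 gives instances in which static routing is $\Theta(\sqrt{|K|})$ times as expensive as dynamic routing, the cycle-free affine cost equals one of the two, and it is $\mathcal{NP}$-hard to tell which. Up to a constant factor, no polynomial algorithm for cycle-free affine design thus has a better guarantee in terms of $|K|$ than static routing, unless $\mathcal P=\mathcal{NP}$. Section 3.3 proves the dichotomy for a fixed polytope whose coordinates may be rescaled and repeated. Section 3.4 treats strongly connected and bidirected networks. It also shows that the cost equality in [18, Proposition 8] requires the restriction to cycle-free routings. Section 4 considers the $\Gamma$-model used in the experiments of [18].

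## 2 Robust network design with cycle-free recourse

An instance consists of a directed graph $G=(V,A)$, costs $\kappa\in\mathbb R^A_+$, a set $K$ of commodities, and a polytope $\mathcal D\subset\mathbb R^K_+$. Commodity $k$ has a source $s(k)$ and a destination $t(k)\ne s(k)$ reachable from it. Different commodities may have the same end nodes. We assume that no demand vanishes on all of $\mathcal D$. Paths are directed and simple, and arcs of cost zero are called *free*.

A *routing* $f$ assigns to each $d\in\mathcal D$ and $k\in K$ a non-negative $s(k)$–$t(k)$ flow $f^k(d)\in\mathbb R^A_+$ of value $d^k$. For $x\in\mathbb R^A_+$, the pair $(x,f)$ *supports* $\mathcal D$ if

$$\sum_{k\in K}f^k_a(d)\le x_a\qquad\text{for all }a\in A,\ d\in\mathcal D.\tag{1}$$

Its cost is $\sum_a\kappa_ax_a$. The routing is *static* if $f^k(d)=d^ky^k$ for unit flows $y^k$, which form its *template*. It is *affine* if every $f^k_a$ is an affine function of $d$. It is *cycle-free* if no flow $f^k(d)$ is positive on all arcs of a directed cycle. We write $opt_{dyn}$, $opt_{aff}$, $opt_{cf}$ and $opt_{stat}$ for the minimum cost over arbitrary, affine, cycle-free affine and static routings, respectively.

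Let
$$H^k:=\{a\in A: f^k_a(d)>0\text{ for some }d\in\mathcal D\}$$
be the set of arcs that commodity $k$ ever uses. We call $f$ *confined* if every $H^k$ is acyclic. Each flow of a confined routing decomposes into paths in $H^k$ of total value $d^k$, so that

$$0\le f^k_a(d)\le d^k.\tag{2}$$

**Lemma 1.** *An affine routing is cycle-free if and only if it is confined.*

*Proof.* Confined routings are cycle-free. Conversely, let $d$ lie in the relative interior of $\mathcal D$. An affine function that is non-negative on $\mathcal D$ and zero at $d$ is zero on $\mathcal D$. Hence $f^k(d)$ is positive on all of $H^k$. □

It follows that $opt_{cf}$ is the smallest value among finitely many linear programs, one for each way of giving every commodity an order of the nodes. In particular, the decision problem is in $\mathcal{NP}$ when $\mathcal D$ is given by its vertices or by inequalities. By an $\alpha$-approximation we mean a polynomial algorithm that returns a value between $opt_{cf}$ and $\alpha\cdot opt_{cf}$.

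**Lemma 2.** *Every instance satisfies*
$$opt_{dyn}\le opt_{aff}\le opt_{cf}\le opt_{stat}.$$
*If $\mathcal D$ is a simplex, then any flows prescribed at its vertices extend to an affine routing that needs the same capacities and uses the same arcs for each commodity. In this case $opt_{aff}=opt_{dyn}$.*

*Proof.* The first two inequalities are immediate, and the third follows by cancelling the cycles of an optimal template. On a simplex, interpolate the prescribed flows with barycentric coordinates, as in [18, Proposition 11]. □

The next lemma limits every gap in this chain. The order $\sqrt{|K|}$ is due to Al-Najjar et al. [2]. We include a short proof in order to have an explicit constant.

**Lemma 3.** *If $\mathcal D$ has $m$ vertices, then $opt_{stat}\le\min\{\sqrt{|K|},\,m\}\cdot opt_{dyn}$.*

*Proof.* Under a shortest path template, the load of each vertex of $\mathcal D$ costs at most $opt_{dyn}$. Installing the sum of these $m$ loads proves the bound $m$.

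For the other bound, let $Y$ be the polytope of templates that are convex combinations of paths. Then
$$opt_{stat}=\min_{y\in Y}\ \max_{r\in\mathcal D^A}\ \sum_{a\in A}\kappa_a\sum_{k\in K}r^k_ay^k_a .$$
By the minimax theorem there are points $r_a\in\mathcal D$ such that $opt_{stat}=\sum_kL_k$, where $L_k$ is the distance from $s(k)$ to $t(k)$ under the lengths $\kappa_ar^k_a$. Let $(x,f)$ be an optimal dynamic solution, and put $\mu_k:=\max_{d\in\mathcal D}d^k$. For all $d\in\mathcal D$ and $k\in K$,

$$d^kL_k\le\sum_a\kappa_ar^k_af^k_a(d).\tag{3}$$

Divide by $\mu_k$, use $r^k_a\le\mu_k$, and sum over $k$. This gives $\sum_kd^kL_k/\mu_k\le opt_{dyn}$ for every $d\in\mathcal D$. Writing (3) for a vector with $d^k=\mu_k$ gives $L_k\le\sum_a\kappa_ax_ar^k_a/\mu_k$. Therefore
$$\sum_kL_k^2\le\sum_a\kappa_ax_a\sum_k\frac{r^k_aL_k}{\mu_k}\le opt_{dyn}^2,$$
and the Cauchy–Schwarz inequality completes the proof. □

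## 3 Cycle-free affine routings

By Lemma 1, two paths can be incompatible for a commodity even if they are needed in different scenarios. We first turn this observation into a gadget.

### 3.1 A switch

A *linkage instance* is a directed graph $F$ with distinct nodes $s_1,t_1,s_2,t_2$ such that $t_i$ is reachable from $s_i$ for $i=1,2$. It is *linked* if it contains an $s_1$–$t_1$ path and an $s_2$–$t_2$ path with no common node. Fortune et al. [13] prove that deciding this is $\mathcal{NP}$-complete.

The *switch* $S(F)$ arises from $F$ by adding inlets $u_1,u_2$, outlets $u'_1,u'_2$, a node $z$, and the arcs
$$(u_1,z),\quad(z,s_1),\quad(t_1,u'_1),\qquad(u_2,s_2),\quad(t_2,z),\quad(z,u'_2).$$
All arcs of the switch are free. An *$i$-lane* is a path from $u_i$ to $u_i'$ inside the switch. Lanes of both kinds always exist.

**Lemma 4.** *Let $F$ be a linkage instance.*

*(a) If $F$ is linked, then $S(F)$ has an acyclic subgraph $T$ that contains a path from each inlet to each outlet.*

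*(b) If $F$ is not linked, then the union of any 1-lane and any 2-lane contains a directed cycle.*

*Proof.* Every 1-lane has the form $u_1,z,Q_1,u'_1$, and every 2-lane has the form $u_2,Q_2,z,u'_2$, where $Q_i$ is an $s_i$–$t_i$ path in $F$. If $Q_1$ and $Q_2$ are disjoint, the union of the lanes is an oriented tree in which both inlets reach $z$ and $z$ reaches both outlets. If they share a node, we can walk from $z$ to that node along $Q_1$ and return to $z$ along $Q_2$. □

The *two-track network* $B(F)$ consists of one switch and the nodes $s,t,\alpha_1,\alpha_2,\beta_1,\beta_2$. Track $i$ has the two arcs
$$\mathrm{in}_i:=(\alpha_i,u_i)\qquad\text{and}\qquad\mathrm{out}_i:=(u'_i,\beta_i),$$
whose costs are chosen later. In addition there are free arcs $(s,\alpha_i)$, $(\beta_i,t)$ and $(\beta_i,\alpha_i)$ for $i=1,2$.

The *main commodity* $0$ goes from $s$ to $t$. A *background commodity on track $i$* goes from $u'_i$ to $u_i$. Its only path is $u'_i,\beta_i,\alpha_i,u_i$, which uses both arcs of the track. Let $\ell_i(d)$ be the total background demand on track $i$. Given $(x,f)$, put
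$$X_i:=x_{\mathrm{in}_i}+x_{\mathrm{out}_i},\qquad\tau_i(d):=f^0_{\mathrm{in}_i}(d)+f^0_{\mathrm{out}_i}(d).$$
Every $s$–$t$ path enters and leaves the switch. Hence, if $(x,f)$ supports $\mathcal D$,

$$X_i\ge2\ell_i(d)+\tau_i(d)\quad\text{and}\quad\tau_1(d)+\tau_2(d)\ge2d^0\qquad\text{for all }d\in\mathcal D.\tag{4}$$

**Lemma 5.** *Consider $B(F)$ with the main commodity and any background commodities.*

*(a) Let $\varphi_1,\varphi_2$ be affine functions, non-negative on $\mathcal D$, with sum $d^0$. Then some affine routing puts the load $\ell_i+\varphi_i$ on both arcs of track $i$, for $i=1,2$. It can be chosen cycle-free if $F$ is linked.*

*(b) If $F$ is not linked and $f$ is confined, then there is $i\in\{1,2\}$ such that $\tau_i(d)\ge d^0$ for all $d\in\mathcal D$.*

*Proof.* (a) Send $\varphi_i(d)$ through $\mathrm{in}_i$, a fixed $i$-lane and $\mathrm{out}_i$. If $F$ is linked, take both lanes in $T$.

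(b) By Lemma 4 there is $j$ such that $H^0$ contains no $j$-lane. Let $i$ be the other index. An $s$–$t$ path that avoids both arcs of track $i$ enters the switch at $u_j$ and leaves it at $u'_j$, so it contains a $j$-lane. Thus every $s$–$t$ path in $H^0$ uses an arc of track $i$. □

**Example 1.** Let $F$ consist of arcs from $s_1,s_2$ to a fifth node and from that node to $t_1,t_2$. It is not linked. In $B(F)$, give each arc of track 1 the cost 2 and each arc of track 2 the cost 1. Place one background commodity on track 1. Let $\mathcal D$ be the segment between $(3,0)$ and $(1,2)$, where the first coordinate is the main demand.

By (4) we have $X_1\ge4$ and $X_1+X_2\ge6$, so the cost $2X_1+X_2$ is at least 10. Lemma 5(a) with $\varphi_1=d^0-1$ and $\varphi_2=1$ attains this value. For a cycle-free affine routing, Lemma 5(b) gives $X_1\ge5$ or $X_2\ge3$, so the cost is at least 11. This is attained by sending $d^0-1$ along track 1 and one unit through $\mathrm{in}_2$ and $\mathrm{out}_1$.

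A cycle-free template that sends the fraction $\theta$ through $\mathrm{in}_1$ pays at least $2(2+\theta)+3(1-\theta)\ge6$ for the two entering arcs. The same holds for the two leaving arcs, and using track 1 alone costs 12. Altogether,
$$opt_{dyn}=opt_{aff}=10,\qquad opt_{cf}=11,\qquad opt_{stat}=12.$$

The bound $opt_{cf}\ge11$ holds for every $F$ that is not linked, whereas $opt_{cf}=10$ for every linked $F$. Computing $opt_{cf}$ is therefore $\mathcal{NP}$-hard already for two commodities and this fixed segment.

### 3.2 Relation to dynamic routing

We now amplify Example 1 by combining two known ideas. Each commodity has two shared routes and has to avoid one of them depending on the scenario, as in the lower bound of Azar et al. [6]. A copy of the linkage instance sits at every crossing of a grid, as in the hardness proof of Guruswami et al. [16] for edge-disjoint paths.

Fix $N\ge1$, and let $K$ be the set of cells of a grid with $N$ rows and $N+1$ columns. Rows and columns are both called *lines*. The network $G_N(F)$ is built as follows.

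- Each cell $(i,j)$ holds a copy $S_{ij}$ of $S(F)$.
- A free arc joins $u_1'$ of $S_{ij}$ to $u_1$ of $S_{i,j+1}$, and a free arc joins $u_2'$ of $S_{ij}$ to $u_2$ of $S_{i+1,j}$, whenever these cells exist. Thus rows run through 1-lanes and columns through 2-lanes.
- Each line $\lambda$ has an arc $\mathrm{in}_\lambda$ from a new node $\alpha_\lambda$ to its first inlet, and an arc $\mathrm{out}_\lambda$ from its last outlet to a new node $\beta_\lambda$. Both arcs cost 1.
- Each commodity $k$ has new nodes $s(k)$ and $t(k)$, joined by a *direct arc* $a_k$ of cost 1. For both lines $\lambda$ through $k$ there are free arcs $(s(k),\alpha_\lambda)$ and $(\beta_\lambda,t(k))$.

Let $d_\lambda\in\{0,1\}^K$ be the incidence vector of line $\lambda$, and let $\mathcal D_N$ be the convex hull of these $2N+1$ vectors. A linear dependency among them has a common coefficient $c$ on the rows and $-c$ on the columns, so its coefficients sum to $-c$. The vectors are therefore affinely independent, and $\mathcal D_N$ is a simplex.

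**Theorem 6.** *On $G_N(F)$ with the simplex $\mathcal D_N$ we have $opt_{aff}=opt_{dyn}\le4N+2$. Moreover,*

*(a) if $F$ is linked, then $opt_{cf}=opt_{dyn}$;*

*(b) if $F$ is not linked, then $opt_{cf}=opt_{stat}=N(N+1)$.*

*Proof.* In scenario $d_\lambda$, send each commodity of $\lambda$ along its other line. These lines are distinct, so capacity 1 on the $4N+2$ entering and leaving arcs suffices. Lemma 2 gives $opt_{aff}=opt_{dyn}$.

(a) Keep only the subgraph $T$ of Lemma 4 in every switch. The remaining network is acyclic, because each arc between two switches increases $i+j$ and no other node outside the switches lies on a cycle.

Take an optimal dynamic solution. At each vertex of $\mathcal D_N$, decompose the flows into paths and discard all cycles. Each path crosses a switch at most once, from an inlet to an outlet. Replace this piece by the corresponding path in $T$. No load increases on an arc of positive cost. By Lemma 2, the new flows extend to an affine routing in the acyclic network.

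(b) Using the direct arcs shows that $opt_{stat}\le|K|$. It remains to prove that every pair $(x,f)$ supporting $\mathcal D_N$ with $f$ confined costs at least $|K|$.

Fix a commodity $k$. Apart from the direct arc, every $s(k)$–$t(k)$ path uses the entering arc of a line through $k$ and the leaving arc of a line through $k$. Suppose that both arcs belong to the same line. Row and column indices never decrease along a path, so the path stays in that line. It then contains a lane of the switch in cell $k$: a 1-lane if the line is a row, and a 2-lane if it is a column.

By Lemma 4(b), the set $H^k$ cannot contain such paths for both lines through $k$. Choose a line for which it contains none, and let $\lambda(k)$ be the other line. Every $s(k)$–$t(k)$ path in $H^k$ uses $a_k$, $\mathrm{in}_{\lambda(k)}$ or $\mathrm{out}_{\lambda(k)}$. With $\lambda=\lambda(k)$ we have $d^k_\lambda=1$, and hence
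$$1\le x_{a_k}+f^k_{\mathrm{in}_\lambda}(d_\lambda)+f^k_{\mathrm{out}_\lambda}(d_\lambda).$$
Sum these inequalities over $k$. Commodities with the same $\lambda(k)$ are evaluated in the same scenario, so (1) yields
$$|K|\le\sum_kx_{a_k}+\sum_\lambda\big(x_{\mathrm{in}_\lambda}+x_{\mathrm{out}_\lambda}\big).$$
The right-hand side is the cost of $x$. □

**Corollary 7.** *Fix $N\ge4$, so that $\mathcal D_N$ has $|K|=N(N+1)$ coordinates and $m=2N+1$ vertices. Put*
$$\gamma_N:=\frac{N(N+1)}{4N+2}=\frac{|K|}{2\sqrt{4|K|+1}}=\frac{m^2-1}{8m}.$$
*For the polytope $\mathcal D_N$, some directed network satisfies $opt_{cf}\ge\gamma_N\,opt_{aff}$, and approximating $opt_{cf}$ within any factor smaller than $\gamma_N$ is $\mathcal{NP}$-hard.*

Together with Lemma 3, this places both the worst-case ratio $opt_{cf}/opt_{aff}$ and the approximation threshold between $(\frac14-o(1))\sqrt{|K|}$ and $\sqrt{|K|}$. In terms of the number of vertices, both are $\Theta(m)$. On the same instances, the static, affine and dynamic problems are linear programs of polynomial size.

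**Remark 1.** Theorem 6 also holds for a full-dimensional simplex. Let $e^k$ denote the $k$-th unit vector. Complete the vectors $d_\lambda$ to an affine basis of $\mathbb R^K$ with points from $\{0\}\cup\{e^k:k\in K\}$. Each new point is componentwise at most some $d_\lambda$, and the proof is unchanged.

**Remark 2.** The proof of Theorem 6(b) only uses that $f$ is confined. It therefore covers every scheme that fixes one acyclic forwarding graph per commodity and adapts the splitting ratios arbitrarily. It also covers cycle-free polynomial routings of any degree. These are confined, since finitely many polynomials that do not vanish identically on $\mathcal D$ are all non-zero at some common point of $\mathcal D$.

### 3.3 Relation to static routing

For some polytopes the problem is easy because every cycle-free affine routing is static [18, Proposition 8]. We show that a collapse to the static cost is the only source of tractability, provided that coordinates may be rescaled and repeated.

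Let $P\subset\mathbb R^I_+$ be a polytope on which no coordinate vanishes identically. An instance has *type $P$* if there are indices $\iota(k)\in I$ and factors $c_k>0$ such that
$$\mathcal D=\{d(p):p\in P\},\qquad d^k(p):=c_k\,p^{\iota(k)}.$$
The coordinates of $P$ thus describe traffic classes, and each class may drive several commodities of different sizes. In particular, every instance has type $\mathcal D$.

Let $M$ be the vertex set of $P-\mathbb R^I_+$. It consists of the vertices of $P$ that are componentwise maximal in $P$. Every point of $P$ is at most some convex combination of $M$. Every $v\in M$ is the unique maximizer over $P$ of a linear function with positive coefficients.

Put $P^h_0:=\{p\in P:p^h=0\}$. We call $P$ *rigid* if

$$\dim(P^h_0\cup M)=\dim(P^h_0)+1\qquad\text{for all }h\in I,\tag{5}$$

where $\dim$ is the dimension of the affine hull and $\dim\emptyset=-1$. Let $\Phi^h$ be the set of affine functions $\varphi$ on $P$ with $0\le\varphi(p)\le p^h$ for all $p\in P$.

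**Lemma 8.** *$P$ is rigid if and only if, for every $h\in I$, each $\varphi\in\Phi^h$ agrees on $M$ with a multiple of $p^h$.*

*Proof.* Let $W$ be the space of affine functions on $P$ that vanish on $P^h_0$. It contains $\Phi^h$. For $\psi\in W$ and small $\epsilon>0$, the function $p^h/2+\epsilon\psi$ lies in $\Phi^h$, as one checks at the finitely many vertices of $P$. Hence $\Phi^h$ spans $W$.

The restrictions to $M$ of the functions in $W$ form a space of dimension $\dim(P^h_0\cup M)-\dim(P^h_0)$. This space contains the restriction of $p^h$, which is non-zero. It is spanned by that restriction exactly when the equation in (5) holds. □

**Theorem 9.** *Let $P$ be as above.*

*(a) If $P$ is rigid, then $opt_{cf}=opt_{stat}$ for every instance of type $P$.*

*(b) If $P$ is rational and not rigid, then there is $\gamma>1$, depending only on $P$, such that approximating $opt_{cf}$ within $\gamma$ is $\mathcal{NP}$-hard on instances of type $P$ with $2|I|+1$ commodities. Some of these instances satisfy $opt_{aff}<opt_{cf}$, and some satisfy $opt_{cf}<opt_{stat}$.*

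*Proof.* (a) Let $(x,f)$ support $\mathcal D$, with $f$ affine and cycle-free. By (2), the function $p\mapsto f^k_a(d(p))/c_k$ belongs to $\Phi^{\iota(k)}$. Lemma 8 provides numbers $y^k_a$ such that
$$f^k_a(d(v))=y^k_a\,d^k(v)\qquad\text{for all }v\in M.$$
Taking $v\in M$ with $d^k(v)>0$ shows that $y^k$ is a non-negative unit flow. The static load $\sum_ky^k_ad^k(p)$ is at most $x_a$ on $M$. It is linear and non-decreasing in $p$, so it is at most $x_a$ on all of $P$.

(b) By Lemma 8 there are $h\in I$ and $v_1,v_2\in M$, with $v_1^h,v_2^h>0$, such that the two values $\langle\varphi\rangle_i:=\varphi(v_i)/v^h_i$ differ for some $\varphi\in\Phi^h$. The set $\Phi^h$ is compact and closed under $\varphi\mapsto p^h-\varphi$. Therefore

$$\delta:=\max_{\varphi\in\Phi^h}\big(\langle\varphi\rangle_2-\langle\varphi\rangle_1\big)=\max_{\varphi\in\Phi^h}\big|\langle\varphi\rangle_2-\langle\varphi\rangle_1\big|>0.\tag{6}$$

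Choose positive rational vectors $w_i$ such that $v_i$ is the unique maximizer of $w_i\cdot p$ over $P$. Scale them so that

$$w_i\cdot v_i\ge w_i\cdot p+p^h\qquad\text{for every vertex }p\ne v_i\text{ of }P.\tag{7}$$

In $B(F)$, let the main demand be $p^h$. On track $i$, place one background commodity with demand $w_i^jp^j$ for each $j\in I$, so that $\ell_i=w_i\cdot p$. The map $p\mapsto d(p)$ is injective, and we identify $\mathcal D$ with $P$. Give both arcs of track $i$ the cost $1/v^h_i$, and put $C:=2\langle\ell_1\rangle_1+2\langle\ell_2\rangle_2$. Writing the first inequality of (4) at $v_i$ shows that every solution costs at least

$$C+\langle\tau_1\rangle_1+\langle\tau_2\rangle_2.\tag{8}$$

For the upper bound, let $\varphi_1$ attain the first maximum in (6), and put $\varphi_2:=p^h-\varphi_1$. By (7), the function $\ell_i+\varphi_i$ is maximized at $v_i$. Lemma 5(a) thus gives an affine solution of cost
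$$C+2\langle\varphi_1\rangle_1+2\langle\varphi_2\rangle_2=C+2-2\delta,$$
which is cycle-free if $F$ is linked.

Now suppose that $F$ is not linked, and let $f$ be affine and cycle-free. Take $i$ from Lemma 5(b), and let $j$ be the other index. The function $\psi:=\tau_i-p^h$ is non-negative, and it is at most $p^h$ by (2). Hence $\psi\in\Phi^h$. By (4) we have $\tau_j\ge p^h-\psi$. So (8) is at least
$$C+2+\langle\psi\rangle_i-\langle\psi\rangle_j\ge C+2-\delta .$$
All numerical data depend only on $P$. This proves hardness for every $\gamma<(C+2-\delta)/(C+2-2\delta)$. It also shows that $opt_{aff}<opt_{cf}$ when $F$ is not linked.

Finally, for a static routing each $\tau_i$ is a multiple of $p^h$, so (8) is at least $C+2$ by (4). Hence $opt_{cf}<opt_{stat}$ when $F$ is linked. □

Condition (5) unites two sufficient conditions from the literature. It holds when $\dim(P^h_0)=|I|-1$ for all $h$. This is the condition on the polytope in [18, Proposition 9], and it covers all down-monotone polytopes, such as the Hose polytope. It also holds when the vectors of $M$ have disjoint supports, which is the setting of Frangioni et al. [14]. In contrast, a polytope of strictly positive vectors is rigid only if one of its vertices is componentwise at least all the others.

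### 3.4 Strongly connected and bidirected networks

In the instances above, cycles appear when paths from different scenarios are mixed. Cycles can also help in a second way: a small constant circulation can restore non-negativity at small demand vectors. On a strongly connected network, this effect accounts for the whole gap between static and dynamic routing.

**Theorem 10.** *Let $G$ be strongly connected, with positive costs. For every commodity set $K$, polytope $\mathcal D$ and $\epsilon>0$, there are a commodity set $K'\supset K$ and a polytope $\mathcal D'$ on the same network such that*
$$opt_{aff}(\mathcal D')\le opt_{dyn}(\mathcal D)+\epsilon\qquad\text{and}\qquad opt_{cf}(\mathcal D')=opt_{stat}(\mathcal D')\ge opt_{stat}(\mathcal D).$$
*The polytope $\mathcal D'$ contains the origin and a positive multiple of every unit vector. Consequently, on this network the ratios $opt_{cf}/opt_{aff}$ and $opt_{stat}/opt_{dyn}$ have the same supremum over all commodity sets and polytopes.*

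*Proof.* Let $v_1,\dots,v_m$ be the vertices of $\mathcal D$, and let $(x,f)$ be an optimal dynamic solution. Form $K'$ by adding commodities $h_1,\dots,h_m$ with the end nodes of some commodity of $K$. For $\eta>0$ put $v'_j:=v_j+\eta e^{h_j}$. The vectors $v'_j$ and the unit vectors $e^k$, $k\in K$, form a basis of $\mathbb R^{K'}$.

Define a linear map $g:\mathbb R^{K'}\to\mathbb R^{A\times K'}$ on this basis. Let $g(e^k)$ send one unit of commodity $k$ along a path. Let $g(v'_j)$ consist of $f(v_j)$ and $\eta$ units of $h_j$ along a path. By linearity, $g(d)$ satisfies the flow conservation equations for every $d$, although it may have negative entries.

Choose $\eta'>0$ so small that all entries of $g(\eta'e^k)$, $k\in K'$, have absolute value at most $\eta$. Put
$$\mathcal D':=\operatorname{conv}\big(\{0\}\cup\{\eta'e^k:k\in K'\}\cup\{v'_1,\dots,v'_m\}\big).$$
Every arc lies on a directed cycle, so there is a circulation $b$ with $b_a\ge1$ for all $a$. The affine flows $g^k(d)+\eta b$ are non-negative at all the listed points. Their total on arc $a$ is at most $x_a+\eta|K'|(1+b_a)$ at these points. Both properties extend to $\mathcal D'$ by convexity. Taking $\eta$ small proves the first inequality.

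The polytope $\mathcal D'$ meets every coordinate hyperplane in dimension $|K'|-1$. It is therefore rigid, and Theorem 9(a) gives $opt_{cf}(\mathcal D')=opt_{stat}(\mathcal D')$. Deleting the new commodities turns a static solution for $\mathcal D'$ into one for $\mathcal D$. The statement on suprema now follows from Lemma 2. □

A network is *bidirected* if it arises from a connected undirected graph by replacing each edge with two opposite arcs of the same positive cost.

**Corollary 11.** *Over bidirected networks with $n$ nodes, and arbitrary commodity sets and polytopes, the supremum of $opt_{cf}/opt_{aff}$ is $\Theta(\log n)$.*

*Proof.* On undirected networks, where both directions of an edge share its capacity, the worst-case ratio of static to dynamic cost is $\Theta(\log n)$. The lower bound is [15, Theorem 1], and the upper bound, due to Gupta, is proved in the appendix of [15]. Commodities with the same end nodes can share a template, so they do not affect the upper bound. For either scheme, the bidirected optimum lies between the undirected optimum and twice its value. Now apply Theorem 10. □

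**Remark 3.** The polytopes $\mathcal D'$ satisfy the hypothesis of [18, Proposition 8]. That proposition correctly shows that all cycle-free affine routings serving them are static. Its further conclusion $opt_{aff}=opt_{stat}$ has to be read as $opt_{cf}=opt_{stat}$. By Theorem 10 and Corollary 11, the ratio $opt_{stat}/opt_{aff}$ is unbounded under this hypothesis.

The switch relies on one-way arcs, but the problem remains hard without them. The following proof encodes a truth value by the direction in which an edge is used, a standard device for orientation problems [5].

**Proposition 12.** *Deciding whether $opt_{cf}=opt_{aff}$ is $\mathcal{NP}$-complete for simplices given by their vertices, even on planar bidirected networks with unit costs and treewidth at most three.*

*Proof.* Membership in $\mathcal{NP}$ follows from Lemma 1. Consider a 3-SAT formula in which no clause contains a variable twice. Start with nodes $s$ and $t$. For each variable $\xi$, add two adjacent nodes $q_\xi,q'_\xi$ and join both to $s$ and to $t$. Subdivide every edge once. For each clause $C$, attach a leaf $t_C$ to $t$. This graph is planar, and deleting $s$ and $t$ leaves a forest. Make it bidirected with unit costs.

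The literal $\xi$ corresponds to the subdivided path $s,q_\xi,q'_\xi,t$, and its negation to $s,q'_\xi,q_\xi,t$. Let $O_C$ consist of the arc $(t,t_C)$ and the arcs on the paths of the literals of $C$.

There is a main commodity $0$ from $s$ to $t$, and one commodity for each arc, from its tail to its head. In scenario $d_*$, all arc commodities have demand 1 and the main demand is 0. In scenario $d_C$, the main commodity and the commodities of the arcs outside $O_C$ have demand 1, and the others have demand 0. The coordinates of the arcs $(t,t_C)$ show that these scenarios are affinely independent. Let $\mathcal D$ be their convex hull.

Scenario $d_*$ forces a cost of at least $|A|$, with equality only if every capacity is 1. These capacities suffice for $d_C$: each arc commodity uses its own arc, and the main commodity uses the path of any literal of $C$. Hence $opt_{aff}=|A|$. If the formula is satisfiable, choose a true literal in every clause. The union of their paths is acyclic, so $opt_{cf}=|A|$ by Lemma 2.

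Conversely, suppose that a confined routing respects the unit capacities. An arc outside $O_C$ with both ends incident to $O_C$ is the reverse of an arc of $O_C$, and $O_C$ is acyclic. So no arc commodity that is active in $d_C$ has a path inside $O_C$. These $|A\setminus O_C|$ commodities therefore exhaust the capacity of $A\setminus O_C$, and the main commodity stays inside $O_C$. Thus $H^0$ contains the path of a literal of every clause. It cannot contain the paths of two opposite literals, since their union has a cycle. This yields a satisfying assignment. □

## 4 The $\Gamma$-model

The experiments in [18] use the uncertainty set of Bertsimas and Sim [9],
$$\mathcal D=\Big\{d:\ d^k=\bar d^k+\sigma^k\hat d^k\text{ for all }k,\ \ \sigma\in[-1,1]^K,\ \sum_k|\sigma^k|\le\Gamma\Big\},$$
and its upward version, in which $\sigma\ge0$. We say that the relative deviations are at most $\rho$ if $\hat d^k\le\rho\,\bar d^k$ for all $k$. The next theorem holds for both versions.

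**Theorem 13.** *Let $\Gamma\ge1$ be an integer and let $\rho\in(0,1]$ be rational. Consider the $\Gamma$-model on directed networks with relative deviations at most $\rho$, and put*
$$\gamma:=1+\frac{\rho}{4(1+\rho)}.$$

*(a) Every instance satisfies $opt_{stat}\le(1+\rho)\,opt_{dyn}$.*

*(b) Some instance with $2\Gamma+1$ commodities satisfies $opt_{cf}\ge\gamma\,opt_{aff}$. With this many commodities, approximating $opt_{cf}$ within any factor smaller than $\gamma$ is $\mathcal{NP}$-hard.*

*Proof.* (a) Routing $\bar d$ on shortest paths costs at most $opt_{dyn}$. Scaling these capacities by $1+\rho$ supports $\mathcal D$ with the same paths.

(b) Take $B(F)$ with cost 1 on the four track arcs. Place $\Gamma$ background commodities on each track, all with $\bar d^k=1$ and $\hat d^k=\rho$. Give the main commodity $\bar d^0=\Gamma\rho$ and $\hat d^0=\rho^2$. Put
$$\varphi_1:=\tfrac12(d^0-\ell_1+\ell_2),\qquad\varphi_2:=\tfrac12(d^0+\ell_1-\ell_2).$$
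Every deviation $\hat d^k$ is at most $\rho$. Hence, for $i=1,2$,
$$2\varphi_i\ge\Gamma\rho-\rho\sum_k|\sigma^k|\ge0\qquad\text{and}\qquad\ell_i+\varphi_i=\tfrac12(d^0+\ell_1+\ell_2)\le\Gamma(1+\rho).$$
Lemma 5(a) gives $opt_{aff}\le4\Gamma(1+\rho)$, and the same bound for $opt_{cf}$ if $F$ is linked.

Suppose that $F$ is not linked, and consider a cycle-free affine solution. In the scenario where exactly the background commodities of track $i$ are at their peak, we have $\ell_i=\Gamma(1+\rho)$ and $d^0=\Gamma\rho$. By (4), both $X_1$ and $X_2$ are at least $2\Gamma(1+\rho)$. By Lemma 5(b), one of them is at least $2\Gamma(1+\rho)+\Gamma\rho$. Therefore
$$opt_{cf}\ge4\Gamma(1+\rho)+\Gamma\rho=\gamma\cdot4\Gamma(1+\rho).\qquad\square$$

For the value $\rho=0.4$ used in [18] we obtain $\gamma=15/14$. Forbidding cycles can thus raise the cost by more than 7%. For comparison, all savings over static routing reported there are below 11%. The theorem concerns the worst case, and it does not say that cycles are needed on the networks of those experiments.

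## 5 Concluding Remarks

Cycle-freeness costs nothing under static and dynamic routing, but it is a real restriction under affine routing. On directed networks, its worst-case price and its approximation threshold are both $\Theta(\sqrt{|K|})$, the order of the entire gap between static and dynamic routing. For a fixed rational type of uncertainty, the cycle-free problem either has the static optimum or admits no polynomial approximation scheme, unless $\mathcal P=\mathcal{NP}$.

These results separate two uses of the affine model. As a way of computing capacities that admit a dynamic routing, it is unaffected, because cycles can be cancelled once the demand is known. As a forwarding rule, it may owe all of its savings to cycles. Fixing a node order for each commodity restores a linear program, and the result is no worse than static routing if the orders are compatible with an optimal template. Theorem 6 shows that no polynomial method for choosing the orders improves the worst-case guarantee by more than a constant factor, unless $\mathcal P=\mathcal{NP}$.

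Three questions remain open. The first is the exact constant in front of $\sqrt{|K|}$, which lies between $\frac14$ and 1. The second is whether Theorem 9(b) holds for the polytope $P$ itself, without rescaled or repeated coordinates. The third is whether $opt_{cf}/opt_{aff}$ is bounded on bidirected networks when $\mathcal D$ is a simplex, a case that the construction in Theorem 10 does not reach.

## References

[1] Y. Al-Najjar, W. Ben-Ameur, and J. Leguay. On the approximability of robust network design. *Theoretical Computer Science*, 860:41–50, 2021.

[2] Y. Al-Najjar, W. Ben-Ameur, and J. Leguay. Approximability of robust network design: The directed case. In *Proceedings of STACS 2022*, LIPIcs 219, pages 6:1–6:16, 2022.

[3] Y. Al-Najjar, W. Ben-Ameur, J. Leguay, and J. Elias. Affine routing for robust network design. *Networks*, 79(4):557–579, 2022.

[4] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall, 1993. (For the flow decomposition used throughout.)

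[5] E. M. Arkin and R. Hassin. A note on orientations of mixed graphs. *Discrete Applied Mathematics*, 116(3):271–278, 2002.

[6] Y. Azar, E. Cohen, A. Fiat, H. Kaplan, and H. Räcke. Optimal oblivious routing in polynomial time. In *Proceedings of STOC 2003*, pages 383–388, 2003.

[7] W. Ben-Ameur and H. Kerivin. New economical virtual private networks. *Communications of the ACM*, 46(6):69–73, 2003.

[8] A. Ben-Tal, A. Goryashko, E. Guslitzer, and A. Nemirovski. Adjustable robust solutions of uncertain linear programs. *Mathematical Programming*, 99(2):351–376, 2004.

[9] D. Bertsimas and M. Sim. The price of robustness. *Operations Research*, 52(1):35–53, 2004.

[10] S. Bessy, S. Thomassé, and L. Viennot. Temporalizing digraphs via linear-size balanced bi-trees. arXiv:2304.03567, 2024.

[11] C. Chekuri, G. Oriolo, M. G. Scutellà, and F. B. Shepherd. Hardness of robust network design. *Networks*, 50(1):50–54, 2007.

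[12] M. Chiesa, G. Rétvári, and M. Schapira. Lying your way to better traffic engineering. Technical report, arXiv:1610.02728, 2016.

[13] S. Fortune, J. Hopcroft, and J. Wyllie. The directed subgraph homeomorphism problem. *Theoretical Computer Science*, 10(2):111–121, 1980.

[14] A. Frangioni, F. Pascali, and M. G. Scutellà. Static and dynamic routing under disjoint dominant extreme demands. *Operations Research Letters*, 39(1):36–39, 2011.

[15] N. Goyal, N. Olver, and F. B. Shepherd. Dynamic vs. oblivious routing in network design. In *Proceedings of ESA 2009*, pages 277–288, 2009. Full version: arXiv:1309.4140.

[16] V. Guruswami, S. Khanna, R. Rajaraman, B. Shepherd, and M. Yannakakis. Near-optimal hardness results and approximation algorithms for edge-disjoint paths and related problems. *Journal of Computer and System Sciences*, 67(3):473–496, 2003.

[17] A. Ouorou and J.-P. Vial. A model for robust capacity planning for telecommunications networks under demand uncertainty. In *Proceedings of DRCN 2007*, pages 1–4, 2007.

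[18] M. Poss and C. Raack. Affine recourse for the robust network design problem: between static and dynamic routing. ZIB-Report 11-03, Zuse Institute Berlin, 2011.
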